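# The information bottleneck in nearly deterministic scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck (IB) seeks a compressed description $T$ of an input $X$ that remains predictive of a label $Y$, usually by maximizing $I(Y;T)-\beta I(X;T)$. Kolchinsky, Tracey and Van Kuyk proved that if the Bayes error is at most $\delta$, every maximizer lies within $O(\delta\log(1/\delta))$ of one corner point of the information plane. We determine what happens inside this error term. (1) For every joint distribution, we give a formula for the optimal value that is accurate to $O(\delta)$ when $\beta$ and the number of labels are fixed. A classifier with a reject option attains it. (2) We determine the worst-case shortfall of either coordinate from the corner, up to an additive $O(\delta/(1-\beta))$ with an absolute constant. (3) We determine the worst-case excess compression cost up to absolute constants for all $\beta\le1/2$. We also find its exact leading coefficient at every $\beta$ but one, where the coefficient jumps.

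## 1 Introduction

Given an input $X$ and a label $Y$, the *information bottleneck* (Tishby et al., 1999) considers *bottleneck variables* $T$, those for which $Y-X-T$ is a Markov chain. The *IB curve* $F(r)=\sup\{I(Y;T):I(X;T)\le r\}$ records the best prediction available at each compression cost (Witsenhausen & Wyner, 1975). Its points are usually found by maximizing the *IB Lagrangian*

$$\mathcal L_\beta(T)=I(Y;T)-\beta I(X;T),\qquad 0<\beta<1 .$$

Kolchinsky, Tracey and Van Kuyk (2019), henceforth KTV, showed that this procedure degenerates when $Y$ is a function of $X$: every $\beta$ selects the corner $\langle H(Y),H(Y)\rangle$. Their Theorem 4 covers noisy labels as well. Suppose that $Y$ takes $m$ values and that some classifier errs with probability at most $\delta\le 1/4$ (their $\epsilon$ is $2\delta$). Then every maximizer satisfies

$$H(Y)-I(Y;T)\le\frac{\gamma}{1-\beta},\qquad -\frac{\gamma}{1-\beta}\le I(X;T)-H(Y)\le\frac{\gamma}{\beta},\tag{1}$$

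where $\gamma=6\delta\log\frac1{2\delta}+10\delta\log m$.

We improve this theorem in three ways.

1. We solve each nearly deterministic problem at the scale $\delta\log(1/\delta)$, which (1) treats as error. A nearly optimal encoder names a class whose posterior probability exceeds $1-\beta$, and abstains if there is none.
2. We find the worst case of $H(Y)-I(Y;T)$ and $H(Y)-I(X;T)$, uniformly in $m$, $\beta$ and $\delta$.
3. We find the worst case of $I(X;T)-H(Y)$. It grows only logarithmically in $1/\beta$, and its leading coefficient is discontinuous at $\beta=1-1/m$.

For fixed $m$, the worst-case results compare as follows. The first two rows give the coefficient of $\delta\log(1/\delta)$ as $\delta\to0$.

| | Bound from (1) | This paper (tight) |
|---|---|---|
| $H(Y)-I(Y;T)$ and $H(Y)-I(X;T)$ | $6/(1-\beta)$ | $\max\{1,\beta/(1-\beta)\}$ |
| $I(X;T)-H(Y)$ | $6/\beta$ | $1/\beta$ if $\beta<1-\frac1m$; $\ 1$ if $\beta>1-\frac1m$ |
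| $I(X;T)-H(Y)$ as $\beta\to0$ | $O(1/\beta)$ | $\Theta(\log(1/\beta))$ |
| Collapse to the corner | if $\beta(1-\beta)\gg\delta\log\frac1\delta$ | if and only if $\beta(1-\beta)\gg\delta$ |

Later work on deterministic labels has proposed other objectives (Rodríguez Gálvez et al., 2020) and explained the degeneracy through sufficiency (Armstrong, 2026). Wu et al. (2019) and Ngampruetikorn & Schwab (2021) analyze the IB curve near the origin, whereas we study the corner. The curve is known for special noise models, such as Hamming channels with uniform input (Benger et al., 2023), but the general problem is NP-hard (Bruno & Vaccaro, 2026). We know of no earlier sharpening of (1).

Several of our tools are borrowed. Classification with a reject option is due to Chow (1970). The converse in Section 3 uses the dual method of rate-distortion theory (Berger, 1971), for which we construct a new certificate. Lemma 1 consists of the second-order optimality condition of Wu & Fischer (2020) and a conditional form of the perturbation of Anantharam et al. (2013). Calmon et al. (2017) bound estimation error through maximal correlation, and Raginsky (2016) relates contraction to log-Sobolev inequalities. These ideas underlie Lemmas 2 and 3. Quantizing the posterior, as in Appendix C, is standard (Bhatt et al., 2021; Hirche & Winter, 2020).

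Like KTV, we study global optima for a known distribution. Section 2 fixes notation, Sections 3–5 present the three results, and Section 6 gives an example. The appendices contain the remaining proofs.

## 2 Nearly deterministic classification and IB

Logarithms are natural, $\log_+=\max\{0,\log\}$, and $h$ is the binary entropy. The variables $X$ and $T$ take values in standard Borel spaces, and $Y\in\mathcal Y=\{0,\dots,m-1\}$ with $m\ge2$. Write

$$\theta_y(x)=p(y|x),\qquad \ell(x)=1-\max_y\theta_y(x),\qquad \sigma=\min\{\beta,1-\beta\}.$$

Let $Z=f(X)$ be a Bayes classifier, so that $\theta_{f(x)}(x)=1-\ell(x)$, and let $q_y=P(Z=y)$. For $0<\delta\le1/4$, let $\mathcal P(m,\delta)$ be the class of joint distributions with $P(Y\ne Z)=\mathbb E\ell(X)\le\delta$. This is exactly the class covered by (1).

The best possible bounds in (1) are

$$D_{\rm pred}=\sup\,[H(Y)-I(Y;T)],\quad D_-=\sup\,[H(Y)-I(X;T)],\quad D_+=\sup\,[I(X;T)-H(Y)].$$

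Each supremum runs over all distributions in $\mathcal P(m,\delta)$ and all maximizers $T$ of $\mathcal L_\beta$. Maximizers exist whenever $X$ is finite, as it is in all our examples. The three quantities are nondecreasing in $\delta$, and data processing gives $D_-\le D_{\rm pred}$.

A baseline follows from an identity that also underlies the conditional entropy bottleneck (Fischer, 2020):

$$(1-\beta)H(Y)-\mathcal L_\beta(T)=(1-\beta)H(Y|T)+\beta\,[I(X;T)-I(Y;T)] .$$

Both terms on the right are nonnegative. At $T=Z$ they sum to $(1-\beta)H(Y|Z)+\beta H(Z|Y)$. Fano's inequality bounds each of these entropies by $\phi:=h(\delta)+\delta\log(m-1)\le\gamma$. Hence

$$D_{\rm pred}\le\phi/(1-\beta),\qquad D_+\le\phi/\beta .\tag{2}$$

As we will see, the first bound never has the right leading coefficient. The second has it for $\beta<1-1/m$, but not for $\beta>1-1/m$.

## 3 Result 1: IB reduces to classification with a reject option

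Adjoin a reject symbol $*$ to $\mathcal Y$, with $\theta_*=q_*=0$. For $z\in\mathcal Y\cup\{*\}$, put

$$\kappa=\delta/m,\qquad \pi_z=q_z+\kappa,\qquad w_z=\log(\pi_z/\kappa)\ge0 .$$

Let $R_\beta(x)$ be a label that maximizes

$$w_y\,\big(\theta_y(x)-(1-\beta)\big)$$

if this maximum is positive, and let $R_\beta(x)=*$ otherwise. Since $\log(1/\pi_z)=\log(1/\kappa)-w_z$, the symbol $R_\beta(x)$ attains the minimum in

$$\psi_\beta(x)=\min_{z\in\mathcal Y\cup\{*\}}\Big[\beta\log\frac1{\pi_z}+(1-\theta_z(x))\,w_z\Big].\tag{3}$$

**Theorem 1.** *Let $\Delta_\beta=\frac{2\delta}{\sigma}\log\frac{12m}{\sigma^2}$. For every distribution in $\mathcal P(m,\delta)$ and every $\beta\in(0,1)$,*

$$H(Y)-\mathbb E\psi_\beta(X)-\Delta_\beta\;\le\;\mathcal L_\beta(R_\beta(X))\;\le\;\sup_T\mathcal L_\beta(T)\;\le\;H(Y)-\mathbb E\psi_\beta(X)+\Delta_\beta .$$

*Proof.* Write $R=R_\beta(X)$ and $\psi=\psi_\beta$. We use $H(Y)-\mathcal L_\beta(T)=H(Y|T)+\beta I(X;T)$.

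**Achievability.** The numbers $\pi_z$ sum to $1+(m+1)\kappa$, so

$$I(X;R)=H(R)\le\mathbb E\log(1/\pi_R)+\tfrac32\delta.$$

If $R=*$, then $\ell\ge\beta$, because $w_Z>0$ almost surely. If $R$ is a label other than $Z$, then $\ell\ge\theta_R>1-\beta$. Thus $1-\theta_R\le\ell/\sigma$ in all cases, and $P(Y\ne R)\le\delta/\sigma$.

Given $R=z$, predict each label $y\ne z$ with probability $e^{-w_z}/m$. For $z=*$ this is the uniform distribution. For $z\in\mathcal Y$ it leaves probability at least $\max\{1/m,\,q_z/\pi_z\}$ for $z$. The logarithmic loss is therefore

- $w_R+\log m$ when $Y\neq R$;
- at most $\log m$ when $Y=R\ne Z$;
- at most $\kappa/q_Z$ when $Y=R=Z$.

Since $\mathbb E[\kappa/q_Z]\le\delta$, we obtain

$$H(Y|R)+\beta I(X;R)\le\mathbb E\psi+\frac\delta\sigma\log m+\delta\log m+\frac52\delta\le\mathbb E\psi+\Delta_\beta .$$

**Converse.** Put $\tau=\sigma/2$ and $\rho=\tau^2/(3m)$. For a distribution $\mu$ on $\mathcal Y$, define (with $0^0=1$)

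$$G_\mu(x)=e^{\psi(x)/\beta}\,\rho^{\ell(x)/\tau}\prod_y\mu_y^{\theta_y(x)/\beta}.$$

We claim that

$$\mathbb E\,G_\mu(X)\le1\quad\text{for every }\mu.\tag{4}$$

Let $k_y=(1-\theta_y(x))/\beta$. For each label $y$,

$$e^{\psi/\beta}\le\min\{\kappa^{-1},\ \pi_y^{k_y-1}\kappa^{-k_y}\},\qquad \prod_{y'}\mu_{y'}^{\theta_{y'}/\beta}\le\mu_y^{\theta_y/\beta}(1-\mu_y)^{k_y}.\tag{5}$$

Let $z$ be a most likely label under $\mu$, and set $\eta=1-\mu_z$ and $\xi=\kappa/\pi_z\le 1$.

First consider inputs with $\ell(x)\ge\tau$, and use (5) with $y=z$. If $k_z\ge1$, then $G_\mu\le\rho\eta/\kappa$. If $k_z<1$, then

$$G_\mu\le\rho\,(1/\pi_z)^{1-k_z}(\eta/\kappa)^{k_z}\le\rho(\xi+\eta)/\kappa.$$

These inputs have probability at most $\delta/\tau$. They contribute at most $\tau(\xi+\eta)/3$ to (4).

Next consider inputs with $\ell(x)<\tau$, and use (5) with $y=f(x)$. Here $k:=k_y=\ell/\beta<1$ and $\rho^{\ell/\tau}\le\rho^k$. Also $\theta_y/\beta\ge(1-\tau)/(1-2\tau)\ge1+\tau$. The weighted AM–GM inequality and the bound $\mu_y(1-\mu_y)\le\eta$ give

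$$G_\mu\le\mu_y^{1+\tau}\Big(\frac1{\pi_y}\Big)^{1-k}\Big(\frac{\rho(1-\mu_y)}{\kappa}\Big)^{k}\le\frac{\mu_y^{1+\tau}}{\pi_y}+\frac{\ell\rho\eta}{\beta\kappa}.$$

The last term contributes at most $\tau\eta/3$ to (4). The first contributes at most

$$\sum_y\mu_y^{1+\tau}\frac{q_y}{\pi_y}\le\mu_z^\tau(1-\mu_z\xi)\le(1-\tau\eta)\big(1-(1-\eta)\xi\big)\le1-\tau\big(\eta+(1-\eta)\xi\big),$$

where we used $1-\tau\eta\ge\tau$. Since $\eta+(1-\eta)\xi\ge\max\{\eta,\xi\}$, the total is at most

$$1-\tau\max\{\eta,\xi\}+\tau(\xi+2\eta)/3\le1.$$

This proves (4).

Now take any $T$ with $I(X;T)<\infty$, and let $\mu_t=p(\cdot|t)$. By (4), $G_{\mu_T}(X)$ has mean at most $1$ under the product of the marginals of $X$ and $T$. The Donsker–Varadhan inequality gives

$$I(X;T)\ge\mathbb E\log G_{\mu_T}(X)\ge\frac{\mathbb E\psi-H(Y|T)}{\beta}-\frac\delta\tau\log\frac1\rho .$$

The subtracted term equals $\Delta_\beta$. Hence $H(Y|T)+\beta I(X;T)\ge\mathbb E\psi-\Delta_\beta$. ∎

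In particular, $R_\beta$ lies at most $2\Delta_\beta$ below the IB curve. KTV's Theorem 5 gives simple encoders within $\gamma$ of the curve at every rate. Near the corner, $R_\beta$ removes the factor $\log(1/\delta)$ from this gap.

Theorem 1 also locates the exact maximizers. Put $J(\beta)=\mathbb E\log(1/\pi_{R_\beta(X)})$.

**Corollary 1.** *If $T$ maximizes $\mathcal L_\beta$ and $0<\beta_1<\beta<\beta_2<1$, then*

$$J(\beta_2)-\frac{\Delta_\beta+\Delta_{\beta_2}}{\beta_2-\beta}\le I(X;T)\le J(\beta_1)+\frac{\Delta_\beta+\Delta_{\beta_1}}{\beta-\beta_1}.$$

*Proof.* For any $\beta'\in(0,1)$, Theorem 1 gives

$$(\beta-\beta')I(X;T)=\mathcal L_{\beta'}(T)-\mathcal L_\beta(T)\le\mathbb E\psi_\beta-\mathbb E\psi_{\beta'}+\Delta_\beta+\Delta_{\beta'}.$$

Choosing $z=R_{\beta'}(x)$ in (3) shows that $\mathbb E\psi_\beta-\mathbb E\psi_{\beta'}\le(\beta-\beta')J(\beta')$. Now take $\beta'=\beta_1$ and $\beta'=\beta_2$. ∎

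The formula is simplest when no class is rare.

**Corollary 2.** *Fix $m$, $\beta$ and $c_0>0$. Uniformly over distributions in $\mathcal P(m,\delta)$ with $\min_{y\in\mathcal Y}q_y\ge c_0$,*

$$\sup_T\mathcal L_\beta(T)=(1-\beta)H(Y)-\mathbb E\big[\min\{\ell(X),\beta\}\big]\log\frac1\delta+O(\delta).$$

*Proof.* Here $w_y=\log(1/\delta)+O(1)$ for every label. Where $\ell<\sigma$, we have $R_\beta=Z$. Elsewhere, (3) gives $\psi_\beta=\min\{\ell,\beta\}\log(1/\delta)+O(1)$. In both cases,

$$\psi_\beta=\beta\log(1/\pi_Z)+\min\{\ell,\beta\}\log(1/\delta)+O(\ell).$$

Finally, $\mathbb E\log(1/\pi_Z)=H(Z)+O(\delta)=H(Y)+O(\delta)$, because entropy is Lipschitz away from the boundary of the simplex. ∎

The coefficient $\mathbb E\min\{\ell(X),\beta\}$ is Chow's optimal risk when an error costs $1$ and a rejection costs $\beta$. The IB multiplier thus acts as the price of abstaining.

## 4 Result 2: How far maximizers can fall short of the corner

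We now let $m$, $\beta$ and $\delta$ vary freely.

**Theorem 2.** *For all $m\ge2$, $\beta\in(0,1)$ and $\delta\in(0,1/4]$, let*

$$a=\min\Big\{1,\frac{\delta}{1-\beta}\Big\},\qquad \Phi=a\,\max\Big\{\log m,\ (1-\sigma)\log\frac ma\Big\}.$$

*Then*

$$\Phi-a\log2\;\le\;D_-\;\le\;D_{\rm pred}\;\le\;\Phi+29a .$$

The proof is in Appendix B. Since $\Phi\ge\frac a2\log\frac ma$, the ratio of the two bounds tends to $1$ whenever $m/a\to\infty$. This covers both small noise and many classes. For fixed $m$ and $\beta$, it gives

$$D_-\sim D_{\rm pred}\sim\max\Big\{1,\frac\beta{1-\beta}\Big\}\,\delta\log\frac1\delta\qquad(\delta\to0).$$

The two terms in $\Phi$ reflect different ways of losing information. In the first, a maximizer identifies a noisy group of classes but does not separate its members. In the second, it ignores the rare classes altogether.

## 5 Result 3: How far maximizers can overshoot the corner

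Define

$$\Gamma(b)=b\log\Big(1+\frac mb\Big)+m\log\Big(1+\frac bm\Big).$$

**Theorem 3.** *(a) For fixed $m\ge2$ and $\beta\in(0,1)$,*

$$\lim_{\delta\to0}\frac{D_+}{\delta\log(1/\delta)}=\begin{cases}1/\beta,&\beta<1-1/m,\\ 1,&\beta>1-1/m.\end{cases}$$

*(b) For all $m\ge2$, $\beta\in(0,1)$ and $\delta\in(0,1/4]$, we have $D_+\le6\,\Gamma(\delta/\beta)$. If $\beta\le1/2$, then also $D_+\ge c\,\Gamma(\delta/\beta)$, where $c>0$ is an absolute constant.*

The proof is in Appendix C. The jump in (a) is explained by the reject option. Some label always has posterior probability at least $1/m$, so $R_\beta$ never abstains once $1-\beta<1/m$.

Together, Theorems 2 and 3 show when the Lagrangian is forced to collapse.

**Corollary 3.** *Fix $m$. Along any sequence of pairs $(\delta,\beta)$, we have $\max\{D_{\rm pred},D_-,D_+\}\to0$ if and only if $\delta/\sigma\to0$.*

*Proof.* If $\delta/\sigma\to0$, the upper bounds in Theorems 2 and 3(b) tend to zero. Conversely, suppose that $\delta/\sigma\ge c_0$ along a subsequence, where we may take $0<c_0\le1/8$. If $\beta\le1/2$, then $D_+\ge c\,\Gamma(c_0)$. If $\beta>1/2$, decrease $\delta$ until $a=c_0$. Theorem 2 and monotonicity in $\delta$ then give $D_-\ge c_0\log2$. ∎

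## 6 An example: ambiguous inputs

Fix $v\in(0,1-1/m)$ and let $\delta<v$. Let $X=(Z,B)$, where $Z$ is uniform on $\mathcal Y$ and $B$ is an independent bit of mean $\delta/v$. If $B=0$, set $Y=Z$. If $B=1$, set $Y=Z$ with probability $1-v$, and otherwise choose $Y$ uniformly among the other labels. Then $Z$ is the Bayes classifier, its error is $\delta$, and $H(Y)=\log m$.

For $\beta<v$, the rule $R_\beta$ abstains exactly when $B=1$, so

$$J(\beta)=\Big(1-\frac\delta v\Big)\log\frac m{1+\delta}+\frac\delta v\log\frac m\delta.$$

For $\beta>v$, the rule equals $Z$. By Corollary 1, every maximizer satisfies

$$I(X;T)-H(Y)=\begin{cases}\frac\delta v\log\frac1\delta+O(\delta),&\beta<v,\\ O(\delta),&\beta>v.\end{cases}\tag{6}$$

The corner therefore splits into two points at the scale $\delta\log(1/\delta)$. Moreover, $\mathcal L_\beta(Z)=(1-\beta)\log m-\phi$. For $\beta<v$, Corollary 2 shows that the Bayes classifier misses the optimum by $(1-\beta/v)\,\delta\log(1/\delta)+O(\delta)$. Adding the reject symbol reduces this gap to $O(\delta)$.

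## 7 Conclusion

For nearly deterministic labels, classification with a reject option solves the IB problem to first order. The worst-case distance of maximizers from the corner is governed by the ratios $\delta/(1-\beta)$ and $\delta/\beta$.

Three questions remain open. We have not determined the coefficient in Theorem 3(a) at $\beta=1-1/m$. We have not determined the order of $D_+$ uniformly over $\beta>1/2$. Finally, the error in Theorem 1 grows as $\beta$ approaches $0$ or $1$, where our sharp results concern only the worst case.

## Appendix A: Conditions satisfied by every maximizer

In this appendix $T$ maximizes $\mathcal L_\beta$. Comparison with a constant shows that $I(X;T)<\infty$. Write $\delta_t=P(Y\ne Z\mid T=t)$ and

$$d(u,v)=u\log(u/v)-u+v.$$

If $\hat u$ is a conditional expectation of $u$ and $v$ is measurable with respect to the conditioning, then

$$\mathbb E\,d(u,v)=\mathbb E\,d(u,\hat u)+\mathbb E\,d(\hat u,v).\tag{7}$$

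**Lemma 1.** *Let $u=u(X,T)$ be bounded, and put $\bar u=\mathbb E[u|T]$ and $\hat u=\mathbb E[u|Y,T]$. Then*

$$\mathbb E(\hat u-\bar u)^2\le\beta\,\mathbb E(u-\bar u)^2.\tag{8}$$

*If also $\inf u>0$, then*

$$\mathbb E\,d(\hat u,\bar u)\le\beta\,\mathbb E\,d(u,\bar u).\tag{9}$$

*For any measurable $u=u(Z,T)$, positive in the case of (9), the same inequalities hold conditionally on $T=t$ for almost every $t$.*

*Proof.* For any bit $U$ generated from $(X,T)$, the pair $(T,U)$ is a bottleneck variable. Optimality of $T$ gives $I(Y;U|T)\le\beta I(X;U|T)$. Take $P(U=1|X,T)=\frac12+\lambda u$ for (8), and $P(U=1|X,T)=\lambda u$ for (9). Let $\lambda\downarrow0$, using

$$h(\tfrac12+\lambda u)=\log2-2\lambda^2u^2+O(\lambda^4),\qquad h(\lambda u)=\lambda u(1-\log\lambda)-\lambda u\log u+O(\lambda^2).$$

For the conditional statement, replace $u$ by $1$ outside an arbitrary set of values of $T$ on which the boundedness assumptions hold. Since $Z$ is finite, countably many such sets cover the range of $T$. ∎

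**Lemma 2.** *(a) For every label $y$, $\ \mathbb E\operatorname{Var}(\theta_y(X)|T)\le\frac\beta{1-\beta}\mathbb E\theta_y(X)$.*

*(b) For almost every $t$, $\ 1-\max_yp(y|t)\le2\delta_t/(1-\beta)$.*

*Proof.* (a) Let $u=\theta_y(X)-p(y|T)$ and $v=\mathbf 1\{Y=y\}-p(y|T)$. By (8),

$$\mathbb Eu^2=\mathbb Euv=\mathbb E\hat uv\le\sqrt{\beta\,\mathbb Eu^2\,\mathbb Ev^2}.$$

Hence $\mathbb Eu^2\le\beta\,\mathbb Ev^2=\beta\big(\mathbb Eu^2+\mathbb E\theta_y(1-\theta_y)\big)$, which implies (a).

(b) Condition on $T=t$, and let $\mu$ and $\nu$ be the laws of $Y$ and $Z$. Put $u_y=\mathbf 1\{Z=y\}-\nu_y$ and $v_y=\mathbf 1\{Y=y\}-\mu_y$. By (8), $\mathbb Eu_yv_y\le\frac{\sqrt\beta}2(\mathbb Eu_y^2+\mathbb Ev_y^2)$. Summing over $y$ gives

$$1-\delta_t-\langle\mu,\nu\rangle\le\sqrt\beta\Big(1-\frac{\|\mu\|_2^2+\|\nu\|_2^2}2\Big)\le\sqrt\beta\,\big(1-\langle\mu,\nu\rangle\big).$$

Therefore $1-\max_y\mu_y\le1-\langle\mu,\nu\rangle\le\delta_t/(1-\sqrt\beta)\le2\delta_t/(1-\beta)$. ∎

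The next lemma limits the probability that a cell of $T$ can give to a rare set of labels. For $S\subseteq\mathcal Y$, with all probabilities conditional on $T=t$, define

$$p_S=P(Y\in S),\quad q_S=P(Z\in S),\quad i_S=P(Z\notin S,Y\in S),\quad o_S=P(Z\in S,Y\notin S),$$

and put $r_S=i_S+\frac\beta{1-\beta}o_S$.

**Lemma 3.** *For almost every $t$ and every $S$,*

$$(p_S-r_S)_+\log\frac1{p_S}\le\frac{2i_S}{1-\beta}+2q_S .$$

*Proof.* Drop the subscripts. Since $p=q+i-o$, the number $s=p-r$ equals $q-o/(1-\beta)$. In particular $s\le\min\{p,q\}$. We may assume that $s>0$. We first show that

$$s\log(1/q)\le\frac{2i}{1-\beta}+q.\tag{10}$$

This is trivial if $q=1$, so let $q<1$. Let $g$ equal $1/q$ on $S$ and $1$ elsewhere, and take $u=g(Z)$. Put $K=1/q-1$ and $A=d(1/q,1)$. By (7) and (9),

$$(1-\beta)\,\mathbb E\,d(u,\bar u)\le\mathbb E\,d(u,\hat u)\le\mathbb E\,d(g(Z),g(Y))\le oA+iK .$$

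On the other hand,

$$\mathbb E\,d(u,\bar u)=qA-d(1+qK,1)\ge qA-q^2K^2/2.$$

Hence $sA\le iK/(1-\beta)+q^2K^2/2$. The inequality $\log(1+K)\ge2K/(2+K)$ gives $A\ge\frac K2\log\frac1q$. Since $q^2K\le q$, (10) follows.

Finally, $s\log(1/p)\le s\log(1/q)+s\log(q/s)\le s\log(1/q)+q$. ∎

## Appendix B: Proof of Theorem 2

Write $\beta^*=1-\sigma=\max\{\beta,1-\beta\}$ and $M=\log m$.

**Upper bound.** We must bound $H(Y|T)$. If $a=1$, then $H(Y|T)\le M=\Phi$. So assume that $a=\delta/(1-\beta)<1$.

Fix $t$ for which Lemmas 2(b) and 3 hold. Put $\alpha=\delta_t/(1-\beta)$ and $H_t=H(Y|T=t)$. If $\alpha=0$, then $H_t=0$ by Lemma 2(b). Otherwise let $L=\log_+\frac1{2\alpha}$. We claim that

$$H_t\le\alpha\max\{M,\ \beta^*(M+L)\}+28\alpha .\tag{11}$$

Let $S$ consist of all labels except one that is most likely given $t$. By Lemma 2(b), $p_S\le2\alpha$, and hence $q_S\le p_S+\delta_t\le3\alpha$. Define $\omega\in[0,1]$ by

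$$\omega\delta_t=P(Y\ne Z,\ Y\in S,\ Z\in S\mid T=t).$$

The complement of $S$ is a single label, so $i_S+o_S=(1-\omega)\delta_t$. It follows that

$$r_S\le\beta^*(1-\omega)\alpha,\qquad\sum_{y\in S}r_{\{y\}}=r_S+\omega\alpha .\tag{12}$$

*Case 1: $\omega L\ge16$.* Here $\log(1/p_S)\ge L=\log\frac1{2\alpha}>0$. Lemma 3 and (12) give

$$p_S\le r_S+8\alpha/L\le\beta^*(1-\omega)\alpha+\omega\alpha/2\le\beta^*\alpha.$$

Using $p_S\log(2\alpha/p_S)\le2\alpha-p_S$, we obtain

$$H_t\le p_S\log(m/p_S)+p_S\le p_S(M+L)+2\alpha\le\beta^*\alpha(M+L)+2\alpha .$$

*Case 2: $\omega L<16$.* For $y\in S$, abbreviate $p=p_{\{y\}}$ and $r=r_{\{y\}}$. Write $p=\min\{p,r\}+(p-r)_+$ and use $p\log_+(x/p)\le x$ with $x=e^{-M-L}$. This gives

$$p\log\frac1p\le r(M+L)+e^{-M-L}+(p-r)_+\log\frac1p .$$

Sum over $y\in S$. The middle terms total at most $e^{-L}\le2\alpha$. By Lemma 3, the last terms total at most $2\alpha+2q_S\le8\alpha$. The label outside $S$ contributes at most $p_S\le2\alpha$ to $H_t$. By (12),

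$$H_t\le\alpha(M+L)\big(\beta^*(1-\omega)+\omega\big)+12\alpha\le\alpha\big[(1-\omega)\beta^*(M+L)+\omega M\big]+28\alpha .$$

This proves (11) in both cases.

To average over $t$, note that

$$\alpha L\le\alpha\log(1/a)+\alpha\log_+\frac{a}{2\alpha}\le\alpha\log(1/a)+a.$$

So (11) gives $H_t\le\alpha\Phi/a+28\alpha+a$. The mean of $\alpha$ is at most $a$, and therefore $H(Y|T)\le\Phi+29a$.

**Lower bound.** We use a standard erasure argument. Suppose that an independent coin $B$ decides whether $Y=X$, with probability $\beta$, or $Y$ is drawn from a fixed distribution. Then every bottleneck variable satisfies

$$I(Y;T)\le I(Y;T|B)=\beta I(X;T).\tag{13}$$

Let $V$ equal $0$ with probability $1-a$ and be uniform on the nonzero labels otherwise. Each of the following distributions has Bayes error at most $(1-\beta)a\le\delta$.

1. Let $X=V$. Let $Y=V$ with probability $\beta$, and $Y=0$ otherwise. By (13), a constant $T$ is a maximizer. Its shortfall is $H(Y)\ge\beta a\log\frac{m-1}a$.

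2. Let $X$ be constant. Let $Y=V$ with probability $1-\beta$, and $Y=0$ otherwise. The shortfall is $H(Y)\ge(1-\beta)a\log\frac{m-1}a$.

3. Let $X=V$, and let $Y=0$ if $V=0$. If $V\ne0$, let $Y=V$ with probability $\beta$, and otherwise draw $Y$ uniformly from the nonzero labels. The bit $C=\mathbf 1\{V\ne0\}$ is a function of $X$ and also of $Y$. Applying (13) conditionally on $C$ gives
$$\mathcal L_\beta(T)=(1-\beta)I(C;T)+I(Y;T|C)-\beta I(X;T|C)\le(1-\beta)H(C).$$
Thus $T=C$ is a maximizer, and $H(Y)-I(X;C)=a\log(m-1)$.

Since $m-1\ge m/2$, the best of these examples gives $D_-\ge\Phi-a\log2$. ∎

## Appendix C: Proof of Theorem 3

### C.1 The leading coefficient

Suppose that $\beta<1-1/m$. The upper bound is (2). The lower bound follows from (6) by letting $\delta\to0$ and then $v\downarrow\beta$.

Now suppose that $\beta>1-1/m$. Choose $\beta_1\in(1-1/m,\beta)$ and write $R=R_{\beta_1}(X)$. Since $\theta_Z\ge1/m>1-\beta_1$, almost surely $R\ne*$ and

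$$w_R(\theta_R-1+\beta_1)\ge w_Z(\theta_Z-1+\beta_1)>0.$$

As $\theta_R\le\theta_Z$, this forces $w_R\ge w_Z$, that is, $\pi_R\ge\pi_Z$. Hence $J(\beta_1)\le H(Z)\le H(Y)+\phi$. Corollary 1 gives $D_+\le\delta\log(1/\delta)+O(\delta)$.

For the matching lower bound, fix $\beta<\beta_2<v<1$. Let $X$ be a bit of mean $u=\delta/(1-v)$. Let $Y=X$ with probability $v$, and $Y=0$ otherwise. Since $v>1/2$, we have $Z=X$, with error $\delta$.

At $x=1$ we have $\theta_0=1-v<1-\beta_2$, so $R_{\beta_2}(1)\ne0$. Therefore $J(\beta_2)\ge u\log\frac1{u+\kappa}-\kappa$. Also $H(Y)=h(uv)$. Corollary 1 gives

$$I(X;T)-H(Y)\ge(u-uv)\log\frac1\delta-O(\delta)=\delta\log\frac1\delta-O(\delta).$$

This proves (a).

### C.2 The uniform upper bound

Put $b=\delta/\beta$. Geometric distributions maximize entropy for a given mean. So a vector of at most $m$ nonnegative integers, with expected sum at most $b$, has entropy at most $\Gamma(b)$. Applied to the vector $(\mathbf 1\{Z=y\ne Y\})_y$, this gives $H(Z|Y)\le\Gamma(b)$.

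For $y\ne Z$, let $n_y=\theta_y(X)/\beta$ and $N_y=\lfloor n_y\rfloor$. Put $U=(Z,(N_y)_{y\ne Z})$. Since $\mathbb E\sum_{y\ne Z}n_y\le b$, we have $H(U)\le H(Y)+2\Gamma(b)$. Comparing a maximizer $T$ with $U$ gives

$$I(X;T)\le H(U)+I(X;Y|U)/\beta .\tag{14}$$

For any positive vector $\mu$ determined by $U$,

$$I(X;Y|U)\le\mathbb E\sum_yd(\theta_y,\mu_y).$$

To see this, use the normalization of $\mu$ as a decoder and apply $\log x\le x-1$ to the normalizing constant. With $\nu=\min\{1,b/m\}$, choose

$$\mu_y=\beta\max\{N_y,\nu\}\quad(y\ne Z),\qquad\mu_Z=1-\beta\sum_{y\ne Z}N_y\ge\theta_Z .$$

The terms are bounded as follows.

- If $N_y\ge1$, then $d(\theta_y,\mu_y)/\beta\le(n_y-N_y)^2/N_y\le\min\{1,n_y\}$.
- If $N_y=0$, then $d(\theta_y,\mu_y)/\beta\le n_y\log(1/\nu)+\nu$.
- For the Bayes label, $d(\theta_Z,\mu_Z)/\beta\le(\mu_Z-\theta_Z)/\beta\le\sum_{y\ne Z}\min\{1,n_y\}$.

Summing and taking expectations gives

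$$I(X;Y|U)/\beta\le b\log_+(m/b)+3\min\{b,m\}\le4\Gamma(b),$$

since $\Gamma(b)\ge2\log 2\cdot\min\{b,m\}$. By (14), $D_+\le6\Gamma(b)$.

### C.3 The uniform lower bound

Assume that $\beta\le1/2$. We use three constructions. In each, $P(Y\ne0)\le\delta$, so the distribution belongs to $\mathcal P(m,\delta)$.

**Construction 1.** Let $0<u\le\min\{1,2b/3\}$ and $v=3\beta/2\le3/4$. Let $X$ equal $0$ with probability $1-u$ and be uniform on the nonzero labels otherwise. Set $Y=BX$, where $B$ is an independent bit of mean $v$. For any $T$,

$$H(Y|T)=vH(X|T)+I(B;Y|T),\qquad I(B;Y|T)\ge I(B;Y)\ge uv\log(1/v).$$

Subtracting $H(Y|X)=u\,h(v)\le uv\log(1/v)+uv$ gives

$$I(X;Y|T)\ge vH(X|T)-uv.$$

A maximizer does at least as well as $X$ itself, so $I(X;Y|T)\le\beta H(X|T)$. Hence $H(X|T)\le uv/(v-\beta)=3u$. Also $H(X)\ge u\log\frac{m-1}u$ and $H(Y)\le\frac34u\log\frac{m-1}u+u$. Therefore

$$D_+\ge\frac u4\log\frac{m-1}u-4u .\tag{15}$$

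**Construction 2.** Take integers $k\ge4$ and $n\ge2$ with $k\le b$ and $kn\le m-1$. Let $X=(X_1,\dots,X_k)$ be uniform on $\{1,\dots,n\}^k$. Identify the pairs $(j,x_j)$ with distinct nonzero labels. Let $Y=(j,X_j)$ with probability $\beta$ for each $j$, and let $Y=0$ otherwise. Independence of the coordinates gives

$$I(Y;T)=\beta\sum_jI(X_j;T)\le\beta I(X;T),$$

with equality at $T=X$. So $X$ is a maximizer. Since $H(Y)\le\log2+\frac14\log(kn)\le\frac k2\log n$, we obtain

$$D_+\ge\frac k2\log n .\tag{16}$$

**Construction 3.** Suppose that $b\ge m$, and let $n=\lfloor\sqrt{b/m}\rfloor$. Let $X=(X_1,\dots,X_{m-1})$ be uniform on $\{0,\dots,n-1\}^{m-1}$, and set $\theta_y=\beta nX_y$ for $y\ne0$. Since $\mathbb E\theta_y\le\beta n^2/2$, Lemma 2(a) gives $\mathbb E\operatorname{Var}(X_y|T)\le1$ for every maximizer.

An integer-valued variable of variance $s$ has entropy at most $\frac12\log\big(2\pi e(s+\frac1{12})\big)$. This follows by adding independent uniform noise and comparing with a Gaussian. By concavity, $H(X_y|T)<3/2$. Since $H(Y)\le\log m\le m-1$,

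$$D_+\ge(m-1)\big(\log n-\tfrac52\big).\tag{17}$$

**Combining the constructions.** Let $K_0=e^{20}$.

- If $b\ge K_0m$, then (17) gives $D_+\ge\frac m8\log\frac bm$, while $\Gamma(b)\le2m\log\frac bm$.
- If $4\le b<K_0m$ and $m\ge9$, use (16) with $k=\lfloor\min\{b,(m-1)/2\}\rfloor$ and $n=\lfloor(m-1)/k\rfloor$. Here $k\ge b/(8K_0)$ and $n\ge\max\{2,m/(4b)\}$.
- In all remaining cases $b<9K_0$. Use (15) with $u=e^{-32}b/(9K_0)$. Then $(m-1)/u\ge\max\{e^{32},m/b\}$, so $D_+\ge\frac u8\log\frac{m-1}u$.

In the last two cases, $D_+$ is at least an absolute constant times $b+b\log(1+m/b)$, which is at least $\Gamma(b)$. This proves (b). ∎
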